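# Distributed Adaptive Signal Fusion for Non-Smooth Spatial Filtering Problems with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-smooth distributed adaptive signal fusion (NS-DASF) algorithm lets a sensor network compute a regularized spatial filter from compressed signals. Its existing guarantees require every constraint to involve a single node, which excludes sparse principal component analysis and sparse beamforming. We prove convergence under constraints that couple all the nodes, with no additional transmitted signals. The regularizer need only be differentiable along linear transformations of the filter outputs, as the usual node selection penalties are. For convex regularizers, this condition is also necessary. Under a sufficient decrease condition, the iterates converge on semialgebraic problems, with rates, and without any well-posedness assumption or bound on the number of stationary points. For sparse Wiener filtering, the unmodified algorithm converges linearly at a rate independent of the signal power. We also show that the original convergence theorem fails without an additional hypothesis.

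## 1. Introduction

A spatial filter combines the channels of a sensor array so as to optimize a given criterion. Many such criteria constrain the filter as a whole. Principal component analysis (PCA) asks for orthonormal filters, Max-SNR filtering normalizes the output noise, and linearly constrained minimum variance (LCMV) beamforming prescribes the response in certain directions. In a wireless sensor network, one would like to add a non-smooth penalty that switches off unhelpful nodes, and to solve the resulting problem without collecting the raw signals in one place.

The DASF algorithm [2, 3] solves smooth problems of this kind from compressed signals. Hovine and Bertrand [1] extended it to convex non-smooth regularizers. Their main theorem asserts convergence to a stationary point when the constraints are separable across nodes, a constraint qualification holds, the solution set is upper hemicontinuous in the data, and the stationary points are finite in number. They later treated arbitrary topologies [4]. In [5], they allowed non-convex regularizers and inexact solvers, replaced the continuity assumption by sufficient decrease, and bounded the convergence rate. All three papers keep the constraints separable whenever the objective is non-smooth.¹

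In this paper, we remove that restriction. The idea is that the updating node can cancel its own effect on a coupling constraint through the small matrices it already sends to the other nodes. This yields convergence for coupled problems (Theorems 1 and 2), an exact description of the admissible convex regularizers (Theorem 3), and a rate for the sparse Wiener filter that does not degrade at high SNR (Theorem 4). Per-node constraints need no qualification at all.

Several tools are borrowed. Deriving rates from a Łojasiewicz inequality is standard for block methods with separable non-smooth terms, in cyclic [7, 8] or random order [9]. Applying that inequality at a nearby, almost stationary point is in the spirit of [10]. Linear coupling constraints are handled in [6] by freeing several coordinates at once, whereas NS-DASF frees the coordinates of only one node. Our last example adapts one of Powell [11].

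¹ A comment in the source file of [1] announces a result for non-separable constraints under a joint qualification on the constraints and the regularizer, but does not state it.

## 2. Problem Statement

Node $k\in\{1,\dots,K\}$ observes an $M_k$-channel signal $\mathbf y_k$ and holds a block $X_k\in\mathbb R^{M_k\times Q}$. Stacking these gives the signal $\mathbf y$ and the filter $X\in\mathbb R^{M\times Q}$. Unless stated otherwise, norms and inner products are the Frobenius ones. We minimize

$$F(X)=p(X)+r(X)+h(c(X)),\qquad r(X)=\sum_{k=1}^K r_k(X_k). \tag{1}$$

The maps $p:\mathbb R^{M\times Q}\to\mathbb R$ and $c:\mathbb R^{M\times Q}\to\mathbb R^J$ are continuously differentiable. They depend on $X$ through the statistics of $X^\top\mathbf y$ and through $X^\top B$, for a fixed matrix $B$. Each $r_k$ depends in the same way on the data of node $k$.

The functions $r_k$ and $h$ are lower semicontinuous (lsc) with values in $\mathbb R\cup\{+\infty\}$, and need not be convex. Thus $r_k$ holds the regularizer and constraints of node $k$, while $h\circ c$ holds any constraint or non-smooth cost shared by the network. The problem of [1] is the case $J=0$, with $r_k$ a finite convex function plus the indicator of a closed set.

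As in the earlier analyses, the statistics are constant and known exactly. We assume throughout that $F(X^0)<\infty$ and that $\Omega=\{X: F(X)\le F(X^0)\}$ is bounded, hence compact.

For $F(X)<\infty$, write $V\in\hat\partial F(X)$ if

$$F(Y)\ge F(X)+\langle V,Y-X\rangle-o(\|Y-X\|).$$

We call $X$ *stationary* if $0\in\hat\partial F(X)$. By the sum rule [12, Exercise 10.10], this implies stationarity in the sense of [1].

## 3. Non-Smooth DASF

For each updating node $q$, fix a spanning tree rooted at $q$. Removing $q$ splits it into *branches*, which are single nodes in a fully-connected network. Iteration $i$, with $q=q_i$, proceeds as follows [1, 4].

1. Node $q$ receives from each branch the sum of its compressed signals $X_k^{i\top}\mathbf y_k$, along with the compressed matrices needed to evaluate (1).
2. It chooses a new block $X_q^{i+1}$ and matrices $G_k\in\mathbb R^{Q\times Q}$, equal within each branch.
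3. Every other node sets $X_k^{i+1}=X_k^iG_k$.

The term $h\circ c$ is evaluated from the same signals as $p$.

Let $\mathcal U_q$ be the space of tuples $U=(U_1,\dots,U_K)$ in which $U_q\in\mathbb R^{M_q\times Q}$ and the other entries are $Q\times Q$ matrices, equal within each branch. Define $X\oplus U$ by

$$(X\oplus U)_q=X_q+U_q,\qquad (X\oplus U)_k=X_k(I+U_k)\quad(k\ne q).$$

Then $X^{i+1}=X^i\oplus U^i$ for some $U^i\in\mathcal U_{q_i}$. To cover several local solvers at once, fix $\beta\ge0$ and put

$$\Phi_q(X)=\inf_{U\in\mathcal U_q}\big\{F(X\oplus U)+\beta\|U\|^2\big\},$$

$$\delta_i=F(X^i)-F(X^{i+1}),\qquad s_i^2=\|X^{i+1}-X^i\|^2+\beta\|U^i\|^2 .$$

We always assume that, for some $\kappa>0$,

$$\delta_i\ge\kappa\big(F(X^i)-\Phi_{q_i}(X^i)\big). \tag{S1}$$

Hence $\delta_i\ge0$, $X^i\in\Omega$ and $\sum_i\delta_i<\infty$. Where stated, we also assume sufficient decrease: for some $\rho>0$,

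$$\delta_i\ge\rho s_i^2. \tag{S2}$$

On $\Omega$ we have $\|X\oplus U-X\|\le\chi\|U\|$, with $\chi=\max(1,\max_\Omega\|X\|)$. The following solvers are therefore covered.

- **Exact solver.** It satisfies (S1) with $\beta=0$ and $\kappa=1$, however ties are broken. It satisfies (S2) if $F-\rho\|\cdot\|^2$ is convex.
- **Regularized exact solver [5].** It attains $\Phi_q(X^i)$ for an arbitrarily small $\beta>0$. Both conditions hold for every $F$, with $\rho=\beta/(\chi^2+\beta)$.
- **One proximal gradient step.** Let $\nabla p$ be $L_p$-Lipschitz. The step linearizes $p$ and adds $\alpha\|U\|^2$, where $\alpha>\alpha_0=L_p\chi^2/2$. Then $F(X^{i+1})+(\alpha-\alpha_0)\|U^i\|^2\le\Phi_q(X^i)$ with $\beta=\alpha+\alpha_0$, so both conditions hold.

The schedule $(q_i)$ is *cyclic* if every node occurs in any $T$ consecutive iterations, for a fixed $T$. It is *random* if, given the past, every node is chosen with probability at least $\pi>0$ (the solver's choices being measurable). The *original algorithm* is the exact solver in round-robin order.

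## 4. Convergence

A change of $X_q$ alone usually violates a coupling constraint. Node $q$ can repair this by multiplying all blocks on the right by matrices close to $I$. If every node can make the same repairs, and their cost is differentiable, then all nodes see the same Lagrange multiplier and the problem separates to first order. We make this precise, apply it to fixed points, and then turn to the iterates.

For a tuple $H=(H_1,\dots,H_K)$ of $Q\times Q$ matrices, let $X\cdot H$ have blocks $X_kH_k$. Call $H$ *shared* if its entries are equal within every branch, for every $q$. The elements of $\mathcal H_0=\{(H_1,\dots,H_1)\}$ are shared in any topology.

**Definition 1.** A point $X^\circ$ is *compensable* if there is a linear space $\mathcal H$ of shared tuples with the following properties.

- **(C1)** The map $\mathcal L_X:\mathcal H\to\mathbb R^J$, $H\mapsto Dc(X)[X\cdot H]$, is onto at $X=X^\circ$.
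- **(C2)** There is a continuous map $\mu$ such that, as $H\to0$ in $\mathcal H$ and uniformly for $X$ near $X^\circ$,
$$r(X+X\cdot H)\le r(X)+\langle\mu(X),H\rangle+o(\|H\|).$$

It is *Lipschitz compensable* if, in addition, $\nabla p$, $Dc$ and $\mu$ are Lipschitz near $X^\circ$ and the remainder is uniformly $O(\|H\|^2)$.

For $\mathcal H=\mathcal H_0$, (C1) is Condition 1a of [3], which is already used for smooth problems. **If $J=0$, every point is compensable**, with $\mathcal H=\{0\}$. The definition thus imposes nothing on the separable problems of [1, 4, 5].

Let $\mathcal B_\epsilon(X)=\{Z:\|Z_k-X_k\|\le\epsilon\ \forall k\}$. The letter $C$ denotes constants that may change from line to line.

**Lemma 1.** *Let $X^\circ$ be compensable. There are $\epsilon_0,C>0$ and a nondecreasing function $\omega$ with $\epsilon^2\le\omega(\epsilon)=o(\epsilon)$, none depending on $h$, with the following property. For each $X\in\mathcal B_{\epsilon_0}(X^\circ)$ there are $a\in\mathbb R$, $\lambda\in\mathbb R^J$ and $\ell\in\mathbb R^{M\times Q}$ such that the functions*

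$$m_0(Z)=a+h(c(Z))-\langle\lambda,c(Z)\rangle,\qquad m_k(Z)=r_k(Z_k)+\langle\ell_k,Z_k\rangle$$

*satisfy, for all $\epsilon\le\epsilon_0$ and $Z,Z'\in\mathcal B_\epsilon(X)$,*

$$\sum_{k=0}^Km_k(Z)-\omega(\epsilon)\le F(Z)\le\sum_{k=0}^Km_k(Z)+\omega(\epsilon), \tag{2}$$

*and, whenever $Z=W\oplus U$ with $U\in\mathcal U_q$,*

$$\Phi_q(W)\le m_0(Z')+\sum_{k=1}^Km_k(Z)+C\beta\|U\|^2+\omega(\epsilon). \tag{3}$$

*If $X^\circ$ is Lipschitz compensable, one can take $\omega(\epsilon)=C\epsilon^2$.*

*Proof.* Call an error *negligible* if it is $o(\epsilon)$ uniformly in $X,Z,Z'$, and uniformly $O(\epsilon^2)$ in the Lipschitz case.

Replace $\mathcal H$ by a subspace on which $\mathcal L_{X^\circ}$ is bijective. For $X$ near $X^\circ$, $\mathcal L_X$ has a uniformly bounded inverse. Since $\langle Dc(X)^*\lambda,X\cdot H\rangle=\langle\lambda,\mathcal L_XH\rangle$, there is a unique $\lambda$ for which $\ell=\nabla p(X)+Dc(X)^*\lambda$ satisfies

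$$\langle\ell,X\cdot H\rangle+\langle\mu(X),H\rangle=0\qquad\forall H\in\mathcal H. \tag{4}$$

Both $\lambda$ and $\ell$ are bounded near $X^\circ$. Set $a=p(X)+\langle\lambda,c(X)\rangle-\langle\ell,X\rangle$. Then $F$ equals $\sum_km_k$ plus the first-order Taylor remainder of $p+\langle\lambda,c\rangle$ at $X$. This remainder is negligible within distance $O(\epsilon)$ of $X$, which gives (2).

Next, apply the implicit function theorem to the equation

$$c(Z+Z\cdot H)=c(Z')$$

at $(Z,Z',H)=(X^\circ,X^\circ,0)$. It gives a $C^1$ solution $H(Z,Z')\in\mathcal H$, which vanishes when $Z=Z'$ by uniqueness. Hence $\|H\|\le C\epsilon$. Put $\tilde Z=Z+Z\cdot H$, so that $m_0(\tilde Z)=m_0(Z')$. By (C2) and (4),

$$\sum_{k\ge1}m_k(\tilde Z)\le\sum_{k\ge1}m_k(Z)+\langle\mu(Z)-\mu(X),H\rangle+\langle\ell,(Z-X)\cdot H\rangle+o(\|H\|).$$

The last three terms are negligible, and so is the Taylor remainder at $\tilde Z$. Thus $F(\tilde Z)\le m_0(Z')+\sum_{k\ge1}m_k(Z)$ up to a negligible error.

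Finally, $\tilde Z=W\oplus\tilde U$, where $\tilde U_q=U_q+Z_qH_q$ and $\tilde U_k=U_k+(I+U_k)H_k$ for $k\neq q$. Since $H$ is shared, $\tilde U\in\mathcal U_q$. Also $\|\tilde U\|\le C(\|U\|+\epsilon)$. Using $\tilde U$ in the definition of $\Phi_q(W)$ gives (3). No error estimate involved $h$. ∎

Let $\gamma(X)=\max_q\,(F(X)-\Phi_q(X))$. By (S1), $\gamma$ vanishes at any *fixed point*, meaning a point of finite cost that every node leaves unchanged.

**Theorem 1.** *Let $X^\circ$ be compensable. If $X\in\mathcal B_{\epsilon_0}(X^\circ)$, $F(X)<\infty$ and $\|Y-X\|\le\epsilon_0$, then*

$$F(X)\le F(Y)+(K+1)\gamma(X)+C\omega(\|Y-X\|). \tag{5}$$

*In particular, every compensable fixed point is stationary.*

*Proof.* We may assume $F(Y)<\infty$. Put $\epsilon=\|Y-X\|$ and apply (3) with $W=X$ in $K+1$ ways. For $k\ge1$, take $q=k$, $Z'=X$, $U_k=Y_k-X_k$, and all other entries of $U$ zero. For $k=0$, take any $q$, $U=0$ and $Z'=Y$. In each case, $\Phi_q(X)\ge F(X)-\gamma(X)$ and (2) give

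$$m_k(X)\le m_k(Y)+\gamma(X)+C\omega(\epsilon).$$

Sum over $k$ and use (2) again. ∎

For the standard filters, compensability can be checked in advance.

**Corollary 1.** *Let $\nabla p$ be locally Lipschitz. Let each $r_k$ be a nonnegative combination of terms*

$$\|W\|,\qquad\|W\|_*,\qquad\operatorname{rank}W,\qquad\mathbf 1_{W\ne0},\qquad\text{with }W=\Gamma^\top X_k,$$

*where $\|\cdot\|_*$ is the nuclear norm and each term has its own fixed $\Gamma$. Suppose that either*

- *$c(X)=X^\top RX$, with $R$ symmetric and values in the symmetric matrices, and $c(X^\circ)$ is invertible; or*
- *$c(X)=X^\top B$, and $c(X^\circ)$ has full column rank.*

*Then $X^\circ$ is Lipschitz compensable in every topology, so it is stationary if it is a fixed point. Moreover, for bounded $X_k$ and small $H\in\mathbb R^{Q\times Q}$,*

$$r_k(X_k+X_kH)+r_k(X_k-X_kH)\le2r_k(X_k)+C\|H\|^2. \tag{6}$$

*Proof.* Take $\mathcal H=\mathcal H_0$. The map in (C1) is $H\mapsto H^\top c(X^\circ)+c(X^\circ)H$ in the first case and $H\mapsto H^\top c(X^\circ)$ in the second. Both are onto.

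For (C2), the last two kinds of terms are unchanged by $W\mapsto W(I+H)$ when $\|H\|<1$. For the Frobenius norm and $W\ne0$,

$$\|W+WH\|\le\frac{\|W\|^2+\|W+WH\|^2}{2\|W\|}\le\|W\|+\Big\langle\frac{W^\top W}{\|W\|},H\Big\rangle+\tfrac12\|W\|\|H\|^2.$$

The map $W\mapsto W^\top W/\|W\|$, extended by $0$, is homogeneous of degree one and smooth away from $0$, hence Lipschitz. For the nuclear norm, let $S=(W^\top W)^{1/2}$. The polar decomposition gives

$$\|W+WH\|_*\le\tfrac12\big(\|S^{1/2}\|^2+\|S^{1/2}(I+H)\|^2\big)\le\|W\|_*+\langle S,H\rangle+\tfrac12\|W\|\|H\|^2,$$

and $W\mapsto S$ is $\sqrt2$-Lipschitz [13]. Adding the bounds for $H$ and $-H$ gives (6). ∎

This covers PCA and Max-SNR filtering ($X^\top RX=I$) and LCMV beamforming ($X^\top B=I$). The penalty may be $\sum_k\|X_k\|$, the $\ell_{2,1}$ norm, the number of active nodes or channels, or the $\ell_1$ norm when $Q=1$.

Our main result uses two more notions. The function $F$ has the *Łojasiewicz property* if each stationary point $X^\circ$ admits an exponent $\theta\in[\frac12,1)$ and a constant $C$ such that

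$$(F(Y)-F(X^\circ))^\theta\le C\|V\|\qquad\forall V\in\hat\partial F(Y)$$

whenever $Y$ is near $X^\circ$ and $F(Y)-F(X^\circ)$ is small and positive. Every proper lsc semialgebraic function has this property [7, Section 4.3], and strongly convex functions have it with $\theta=\frac12$. For cyclic schedules, we will also use the following condition.

- **(N)** Either the network is fully connected, or $\beta>0$ and (6) holds for all $k$.

**Theorem 2.** *Suppose that every accumulation point of $(X^i)$ is compensable. The following statements hold, for almost every run if the schedule is random.*

*(i) If the schedule is random, or if it is cyclic and $s_i\to0$, then every accumulation point is stationary.*

*(ii) Suppose that (S2) holds, the accumulation points are Lipschitz compensable, and $F$ has the Łojasiewicz property. Let the schedule be random, or cyclic with (N). Then $\sum_i\|X^{i+1}-X^i\|<\infty$ and $X^i$ converges to a stationary point $X^*$. If the exponent at $X^*$ is $\theta=\frac12$, the iterates and costs converge geometrically. Otherwise,*

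$$F(X^i)-F(X^*)=O\big(i^{-\frac1{2\theta-1}}\big),\qquad\|X^i-X^*\|=O\big(i^{-\frac{1-\theta}{2\theta-1}}\big).$$

For example, take any of the filters listed after Corollary 1, with quadratic $p$ and the regularized or proximal gradient solver. Then (ii) applies in every topology and with either schedule, even when the stationary points form a continuum.

In a cyclic schedule, the nodes test optimality at different points, and a block keeps moving after its own update. The next lemma controls this effect.

**Lemma 2.** *In the setting of Lemma 1, with $\epsilon_0$ small enough, suppose that $X^j,X^{j+1}\in\mathcal B_{\epsilon/2}(X)$ and $s_j\le\epsilon/2$. Put $e_k=m_k-\min_{\mathcal B_\epsilon(X)}m_k$. Then*

$$e_k(X^{j+1})\le C(\omega(\epsilon)+\delta_j)\qquad\text{for }k\in\{0,q_j\}. \tag{7}$$

*Under (N), every other $k$ satisfies*

$$e_k(X^{j+1})\le2e_k(X^j)+C(\omega(\epsilon)+\delta_j). \tag{8}$$

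*Proof.* The minima are finite and attained, since each $m_k$ is lsc and finite at $X^j$. By (S1), $F(X^{j+1})\le\Phi_{q_j}(X^j)+\delta_j/\kappa$. So (2) and (3) give

$$\sum_{k=0}^Km_k(X^{j+1})\le m_0(Z')+\sum_{k=1}^Km_k(X^j\oplus U)+C\big(\beta\|U\|^2+\omega(\epsilon)+\delta_j\big)$$

whenever $Z'$ and $X^j\oplus U$ lie in $\mathcal B_\epsilon(X)$. Each choice below has $\beta\|U\|^2\le C\epsilon^2$, because $\beta\|U^j\|^2\le s_j^2$.

For $k=0$, take $U=U^j$ and let $Z'$ minimize $m_0$. For $k=q_j$, take $Z'=X^{j+1}$ and change only the $k$-th entry of $U^j$, so that $X^j\oplus U$ minimizes $m_k$. The other terms cancel, which proves (7).

Now let $k\notin\{0,q_j\}$. In a fully-connected network, take $Z'=X^{j+1}$ and replace $U^j_k$ by $0$. This gives (8), even without the factor $2$.

In the other case of (N), we have $\|U^j_k\|\le\epsilon/\sqrt\beta$. The reflected point $2X^j-X^{j+1}$ lies in $\mathcal B_\epsilon(X)$, and (6) gives

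$$m_k(X^{j+1})+m_k(2X^j-X^{j+1})\le2m_k(X^j)+C\epsilon^2.$$

Subtracting twice the minimum of $m_k$ gives (8). ∎

*Proof of Theorem 2.* **Part (i).** Let a subsequence converge to $X^\circ$.

For a random schedule, (S1) gives $\mathbb E[\delta_i\mid\text{past}]\ge\pi\kappa\,\gamma(X^i)$. Hence $\mathbb E\sum_i\gamma(X^i)<\infty$, and $\gamma(X^i)\to0$ almost surely. Passing to the limit in (5), by lower semicontinuity, gives $F(X^\circ)\le F(Y)+C\omega(2\|Y-X^\circ\|)$ for $Y$ near $X^\circ$. So $X^\circ$ is stationary.

For a cyclic schedule, the $T$ iterates following each term of the subsequence also tend to $X^\circ$, and every node updates among them. Apply (7) with $X=X^\circ$ and a fixed $\epsilon\in(0,\epsilon_0]$. Since $\delta_j\to0$ and $m_k$ is lsc, we get $e_k(X^\circ)\le C\omega(\epsilon)$ for all $k$. By (2), $F(X^\circ)\le F(Y)+C\omega(\epsilon)$ on $\mathcal B_\epsilon(X^\circ)$. As $\epsilon$ is arbitrary, $X^\circ$ is stationary.

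**Part (ii).** By (S2), $s_i\to0$, so (i) applies. Let $\mathcal A$ be the compact set of accumulation points, $F_\infty=\lim F(X^i)$ and $\Delta_i=F(X^i)-F_\infty$. Put

$$\eta_i=\gamma(X^i)\ \text{(random)},\qquad\eta_i=F(X^{i-T})-F(X^i)\ \text{(cyclic)}.$$

In both cases $\eta_i\to0$.

*Step 1: a network-wide inequality.* We claim that, for some $L$ and all large $i$,

$$F(X^i)\le F(Y)+L\|Y-X^i\|^2+L\eta_i\qquad\forall Y. \tag{9}$$

Cover $\mathcal A$ by the interiors of finitely many neighborhoods from Lemma 1, and let $\epsilon_1$ be their smallest radius. Their union contains $X^i$ for large $i$. In the random case, (5) gives (9) when $\|Y-X^i\|\le\epsilon_1$.

In the cyclic case, let $\sigma_i=\sum_{j=i-T}^{i-1}s_j$, so that $\sigma_i^2\le T\eta_i/\rho$. Suppose that $\epsilon=\|Y-X^i\|+2\sigma_i$ is at most $\epsilon_1$. Then Lemma 2, with $X=X^i$, applies to each of the last $T$ steps. Use (7) at the update of node $k$ and (8) afterwards; for $k=0$, use (7) at the last step. This gives $e_k(X^i)\le C(\epsilon^2+\eta_i)$ for all $k$. Summing and using (2) gives (9).

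For all remaining $Y$, the quantity $\|Y-X^i\|^2+\eta_i$ exceeds a fixed positive constant, while $F(X^i)-F(Y)\le F(X^0)-\min F$. Enlarging $L$ proves the claim.

Taking $Y\in\mathcal A$ in (9), along a subsequence tending to $Y$, gives $F_\infty\le F(Y)$. By lower semicontinuity, $F=F_\infty$ on $\mathcal A$.

*Step 2: a nearby point with a small subgradient.* Let $\hat X^i$ minimize $F(Y)+2L\|Y-X^i\|^2$, and put $d_i=\|\hat X^i-X^i\|$. Then

$$F(\hat X^i)+2Ld_i^2\le F(X^i)\le F(\hat X^i)+Ld_i^2+L\eta_i .$$

Hence $d_i^2\le\eta_i$ and $0\le F(X^i)-F(\hat X^i)\le2L\eta_i$. Moreover, $4L(X^i-\hat X^i)\in\hat\partial F(\hat X^i)$.

Cover $\mathcal A$ by finitely many Łojasiewicz neighborhoods, and let $\theta$ be the largest of their exponents. For large $i$,

$$\Delta_i\le2L\eta_i+(F(\hat X^i)-F_\infty)_+\le C\eta_i^{1/(2\theta)}. \tag{10}$$

*Step 3: decay of the cost.* We select increasing indices $i_n=O(n)$ at which (10) holds. In the cyclic case, space them $T$ apart. In the random case, take the large indices at which $q_i$ attains the maximum in $\gamma(X^i)$. At these indices $\delta_i\ge\kappa\eta_i$. They have lower density at least $\pi$ almost surely, by the strong law for bounded martingale differences.

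In both cases, (10) shows that $a_n=\Delta_{i_n}$ satisfies

$$a_n-a_{n+1}\ge\kappa'a_{n+1}^{2\theta}$$

for some $\kappa'>0$. If $\theta=\frac12$, the decay is geometric. Otherwise put $\nu=2\theta-1$. We may assume that all $a_n$ are positive, and then

$$a_{n+1}^{-\nu}-a_n^{-\nu}\ge\begin{cases}\nu a_n^{-2\theta}(a_n-a_{n+1})\ge\nu\kappa'2^{-2\theta}&\text{if }a_{n+1}\ge a_n/2,\\(2^\nu-1)a_0^{-\nu}&\text{otherwise.}\end{cases}$$

Thus $a_n=O(n^{-1/\nu})$, and $\Delta_i=O(i^{-1/\nu})$ by monotonicity.

*Step 4: the iterates.* By (S2) and the Cauchy–Schwarz inequality,

$$\sum_{j=i}^{2i-1}s_j\le\sqrt{i\Delta_i/\rho}.$$

The right side decays geometrically if $\theta=\frac12$, and is $O(i^{-(1-\theta)/\nu})$ otherwise. Summing over $i,2i,4i,\dots$ gives finite length and the stated bound on $\|X^i-X^*\|$. Since now $\mathcal A=\{X^*\}$, Step 2 holds with the exponent at $X^*$. ∎

We next show that (C2) describes exactly the convex regularizers that can be combined with coupling constraints.

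**Theorem 3.** *Let $\varphi:\mathbb R^{M_0\times Q}\to\mathbb R$ be convex, with $M_0>Q$. Consider all instances of (1), with their initial points, in which every $r_k$ equals $\varphi$, $p$ is strongly convex, and $h\circ c$ is the indicator of an affine constraint $c(X)=0$ satisfying (C1) on $\Omega$ with $\mathcal H=\mathcal H_0$. The following are equivalent.*

*(a) The original algorithm converges to the minimizer on every such instance.*

*(b) For every $W$, the function $G\mapsto\varphi(WG)$ is differentiable at $G=I$.*

*Proof.* The subdifferential of $G\mapsto\varphi(WG)$ at $I$ is $W^\top\partial\varphi(W)$. So (b) says that this set is always a singleton $\{\mu(W)\}$ [14, Theorems 23.9 and 25.1].

Assume (b). Since $\partial\varphi$ is locally bounded with closed graph, $\mu$ is continuous. For small $H$ and $S\in\partial\varphi(W+WH)$,

$$\varphi(W+WH)-\varphi(W)\le\langle W^\top S,H\rangle=\big\langle(I+H)^{-\top}\mu(W+WH),H\big\rangle.$$

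The right side is $\langle\mu(W),H\rangle+o(\|H\|)$, uniformly for bounded $W$, so (C2) holds. Strong convexity gives (S2), hence $s_i\to0$. By Theorem 2(i), every accumulation point is the unique minimizer.

Now assume that (b) fails at $W$. Choose $S_1,S_2\in\partial\varphi(W)$ with $W^\top S_1\ne W^\top S_2$. Since $M_0>Q$, there is $E_0\neq0$ with $W^\top E_0=0$. Let $E=S_1-S_2+tE_0$, with $t$ so large that

$$\|E\|>2\operatorname{diam}\partial\varphi(W). \tag{11}$$

Take $K=2$, $X^0=(W,W)$, and

$$p(X)=\alpha\|X-X^0\|^2-\langle S_1,X_1\rangle-\langle S_2+E,X_2\rangle,\qquad c(X)=\langle E,X_1+X_2-2W\rangle.$$

The subdifferential of $p+r+\lambda c$ at $X^0$ consists of the pairs

$$\big(S-S_1+\lambda E,\ \ S'-S_2-(1-\lambda)E\big),\qquad S,S'\in\partial\varphi(W).$$

With $\lambda=0$ and $S=S'=S_1$, this pair is $(0,-tE_0)$, which is orthogonal to every move available to node 1. With $\lambda=1$ and $S=S'=S_2$, it is $(tE_0,0)$, which is orthogonal to every move available to node 2. So $X^0$ is the unique optimal filter of both local problems, and the algorithm never leaves it.

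If $X^0$ were the minimizer, one of these pairs would vanish for some $\lambda$. Both $|\lambda|\|E\|$ and $|1-\lambda|\|E\|$ would then be at most $\operatorname{diam}\partial\varphi(W)$, contradicting (11).

It remains to check (C1), which here reads $(X_1+X_2)^\top E\ne0$. This holds at $X^0$. The subgradient inequality gives $F(X)-F(X^0)\ge\alpha\|X-X^0\|^2-\|E\|\|X-X^0\|$, so $\Omega$ lies within distance $\|E\|/\alpha$ of $X^0$. Hence (C1) holds on $\Omega$ for large $\alpha$, and (a) fails. ∎

In particular, the $\ell_{2,1}$ norm is admissible for every $Q$, whereas the entrywise $\ell_1$ norm is admissible only for $Q=1$. Indeed, if the only nonzero entry of $W$ is $W_{11}=1$, then $\|WG\|_1=\sum_j|G_{1j}|$, which has a kink at $I$ when $Q\ge2$.

## 5. Worked Examples

### 5.1 Sparse Wiener filtering at high SNR

Because the constants of Lemma 1 do not depend on $h$, it also gives new information about unconstrained problems. Let $\mathbf y=A\mathbf d+\mathbf n$, where $\mathbf d$ and $\mathbf n$ are zero-mean and uncorrelated, with covariances $PI_Q$ and $R_n\succ0$. The sparse Wiener cost is

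$$F_P(X)=\mathbb E\|X^\top\mathbf y-\mathbf d\|^2+r(X)=P\|X^\top A-I\|^2+\operatorname{tr}(X^\top R_nX)+r(X).$$

Let $r$ be built from the two norms in Corollary 1. This includes the penalty simulated in [1].

**Theorem 4.** *Run the original algorithm in a fully-connected network, from a point $X^0$ with $A^\top X^0$ invertible. There are $b>0$ and $\tau<1$, independent of $P$, such that*

$$F_P(X^{1+lK})-\min F_P\le b\,\tau^l\qquad\text{for all }l\ge0\text{ and all }P\ge0.$$

*Proof.* The filter $X^0(A^\top X^0)^{-1}$ is available in the first iteration, and its cost $b$ does not depend on $P$. So $0\le F_P(X^i)\le b$ for $i\ge1$. Condition (S2) holds with $\rho=\lambda_{\min}(R_n)$.

If $P\ge4b$, these iterates lie in the compact set

$$\mathcal C=\{X:\operatorname{tr}(X^\top R_nX)\le b,\ \|X^\top A-I\|\le\tfrac12\}.$$

Take $p(X)=\operatorname{tr}(X^\top R_nX)$, $c(X)=X^\top A$ and $h=P\|\cdot-I\|^2$. By Corollary 1, every point of $\mathcal C$ is Lipschitz compensable. Only $h$ depends on $P$, so a finite cover of $\mathcal C$ gives constants in Lemmas 1 and 2 that are independent of $P$.

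If $P<4b$, put both quadratic terms in $p$ and take $J=0$. The constants then depend on $P$ only through the Lipschitz constant of $\nabla p$, which is bounded.

Step 1 of the proof of Theorem 2, with the bound $F_P(X^i)-F_P(Y)\le b$, now gives (9) for all $i\ge K+1$, with $T=K$ and one $L$ for all $P$. Let $X^*$ be the minimizer and $\Delta_i=F_P(X^i)-\min F_P$. Insert $Y=X^i+t(X^*-X^i)$ in (9), with $t=\min(1,\rho/(2L))$. Convexity and $\rho\|X^i-X^*\|^2\le\Delta_i$ give

$$t\Delta_i\le\tfrac t2\Delta_i+L(\Delta_{i-K}-\Delta_i).$$

Hence $\Delta_i\le\tau\Delta_{i-K}$ with $\tau=2L/(2L+t)$. ∎

This uniformity is due to the matrices $G_k$. Fixing $G_k=I$ gives block coordinate descent. For $K=2$, $A=(1,1)^\top$, $R_n=I$ and $r=0$, that method multiplies the error by $(P/(P+1))^2$ in each round after the first, and this factor tends to $1$ as $P$ grows.

### 5.2 A cycle of the original algorithm

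The hypothesis $s_i\to0$ cannot be dropped from the cyclic case of Theorem 2(i). Take $K=3$, $Q=1$ and $X_k=(u_k,x_k)^\top$, with constraints $u_k=1$ and no regularizer. Use the following coercive variant of Powell's function [11]:

$$p(X)=\sum_{k=1}^3\big(u_k^2+3(|x_k|-1)_+^2\big)-x_1x_2-x_2x_3-x_3x_1.$$

The constraints force $G_k=1$. If the other two coordinates have sum $\sigma\ne0$, the unique local solution is $x_q=\operatorname{sgn}\sigma+\sigma/6$.

Let $w_n=(-1)^n(1+3^{-n})$. For $\sigma=w_n+w_{n+1}=2(-1)^n3^{-n-1}$, the local solution is $w_{n+2}$. Starting from $x=(w_0,w_1,w_2)$, the nodes therefore produce $w_3,w_4,\dots$ in turn. Each coordinate changes sign in every round, so the iterates do not converge. They accumulate at points with $x\in\{-1,1\}^3$. None of these is stationary: two coordinates agree, so the partial derivative in the third is $\pm2$.

Yet all the hypotheses of [1, Theorem 2] hold.

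- The cost is smooth and coercive.
- The qualification holds, because the constraint normal $(1,0)^\top$ is never orthogonal to a feasible $X_k$.
- The problem depends only on $X^\top B$ with $B=I$, so its solution set is constant in $\mathbf y$ and $\Gamma$. It also varies continuously under small block-diagonal perturbations of $B$, which merely change coordinates.
- Stationarity reads $x_k+6\operatorname{sgn}(x_k)(|x_k|-1)_+=x_1+x_2+x_3$ for all $k$. The left side is strictly increasing in $x_k$, so the $x_k$ coincide, and their common value is $0$ or $\pm\frac32$. There are thus exactly three stationary points.

That theorem therefore needs an additional hypothesis. The example does not contradict [3], which also requires the *local* solution sets to vary continuously; here they jump at $\sigma=0$. By Theorem 2, an arbitrarily small regularization of the solver restores convergence, and a random schedule alone makes all accumulation points stationary.

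## 6. Conclusion and Future Work

We have shown that NS-DASF can combine non-smooth regularizers with network-wide constraints, and we have identified the convex regularizers for which it can. The same argument removes the qualification on per-node constraints, gives convergence of the whole sequence with rates, and bounds the rate of the sparse Wiener filter uniformly in the signal power.

Our analysis assumes exact, constant statistics, so finite batches and tracking remain to be studied. Condition (S1) differs from the subgradient condition of [5], and we do not claim to cover every solver considered there. We also leave open whether (N) is needed for cyclic schedules.
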